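# On the Exact Order of Metric Regularity for Convex Constraints on the Gradient

Claude

*Autonomous unpublished manuscript*

We study the constraint $\nabla u(x)\in K$ in $W^{1,p}(\Omega;\mathbb R^m)$, without boundary conditions. Here $1\le p<\infty$, $\Omega\subset\mathbb R^n$ is a bounded convex domain, $n\ge2$, and $K$ is a compact convex neighbourhood of $0$. The admissible set has empty interior. We prove that the largest exponent of a Hölder error bound valid for all $m$ and all $K$ is $p/(2p+n)$. It follows that the exponent $n+1$ in Müller's truncation of gradients cannot be lowered for all $m$ and $K$. For $m=1$ the exponent $1/2$ is always valid, and a larger exponent $r/(2r-1)$ is valid if and only if $p\le r$ and $K$ is uniformly convex of power type $r$. These results give the worst-case size of approximate Lagrange multipliers for Lipschitz objectives.

*Keywords:* Constraint qualification, error bound, gradient constraint, Lagrange multiplier, metric regularity, uniform convexity

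*2020 Mathematics Subject Classification:* 49K27, 49J45, 90C25, 46E35

## 1. Introduction

Consider the convex program

$$\text{minimize}\quad g(u)\quad\text{s.t.}\quad \nabla u(x)\in K\ \text{ for a.e. }x\in\Omega, \tag{P}$$

in the space $X:=W^{1,p}(\Omega;\mathbb R^m)$. In the whole paper $1\le p<\infty$, $n\ge 2$, $\Omega\subset\mathbb R^n$ is nonempty, bounded, open and convex, and $K\subset\mathbb R^{m\times n}$ is compact and convex with $0\in\operatorname{int}K$. Such constraints occur in plasticity and in multidimensional control, where the state equation is $\nabla u=w$ and the control $w$ takes values in $K$ (see [3, 8]). Let $j$ be the Minkowski gauge of $K$, and put

$$f_u:=(j(\nabla u)-1)_+,\qquad h(u):=\|f_u\|_{L^p(\Omega)}.$$

The function $h$ is convex and continuous, and the admissible set of (P) is $C:=[h\le0]$.

Slater's condition fails for $h$, and $\operatorname{int}C=\emptyset$. Tiba and Zălinescu [14] proposed to replace Slater's condition by metric regularity on bounded sets:

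$$\forall B\text{ bounded},\ \exists\, c>0,\ \forall u\in B\ :\ d_C(u)\le c\,h(u). \tag{MRB}$$

They showed that it yields Lagrange multipliers for all continuous convex objectives, and they examined its necessity. Their application to control problems in Sobolev spaces assumes both (MRB) and an interior admissible point. We ask how much of (MRB) remains true for (P), where there is no such point. For $\theta\in\,]0,1]$ consider

$$\exists\, c>0,\ \forall u\in X\ :\ d_C(u)\le c\,\big(h(u)^\theta+h(u)\big). \tag{MR$_\theta$}$$

Condition (MR$_1$) is equivalent to (MRB). In general, (MR$_\theta$) holds exactly when multipliers of size $O(\delta^{1-1/\theta})$ reduce the duality gap to $\delta$ for all convex $1$-Lipschitz objectives (Proposition 2.1).

Subdifferential criteria for Hölder error bounds can be found in Kruger, López, Yang and Zhu [9], but they do not identify the exponent for (P). For $m=1$ and the Euclidean ball, integrable multipliers are known for special objectives with regular data; see Brezis [3] and De Pascale, Evans and Pratelli [5]. The closest result for general $K$ is due to Müller [12], who sharpened the truncation lemmas of Acerbi and Fusco [1] and Zhang [15]. His construction turns a mean violation of order $\gamma^{n+1}$ into a uniform violation of order $\gamma$; see also Gallenmüller [6, Lemma 3.1]. We know of no earlier result showing that this loss is unavoidable.

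Our main results are the following.

**(A)** Condition (MR$_\theta$) holds for all $m$ and $K$ if and only if $\theta\le p/(2p+n)$ (Theorems 2.3 and 3.1). Sufficiency is in essence Müller's argument. The new part is necessity, which also shows that his exponent $n+1$ is optimal over all $m$ and $K$ (Corollary 3.2).

**(B)** Let $m=1$. Then (MR$_{1/2}$) holds for every $K$. For $\theta>1/2$ and $r:=\theta/(2\theta-1)$, condition (MR$_\theta$) holds if and only if $p\le r$ and $K$ is uniformly convex of power type $r$ (Theorems 2.5 and 3.4). In particular, no $K$ allows an exponent above $2/3$.

Thus for scalar states the regularity is characterized by the data and does not deteriorate with $n$, while for systems it does. In the examples proving (A), $m$ grows as $\theta$ approaches $p/(2p+n)$. We do not determine the best exponent for a fixed $m\ge2$, and we do not treat boundary conditions.

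Section 2 relates (MR$_\theta$) to multipliers and gives the sufficient conditions. Section 3 proves their necessity.

## 2. Metric regularity conditions and approximate multipliers

We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. We endow $X$ with the equivalent norm $\|u\|:=|\int_\Omega u|+\|\nabla u\|_p$. Since $C$ is invariant under addition of constants,

$$d_C(u)=\inf\{\|\nabla u-\nabla v\|_p\mid v\in C\}.$$

The notation $a\lesssim b$ means $a\le cb$, with $c$ depending only on the fixed data. We denote by $\varrho_t$ a standard even mollifier supported in the ball of radius $t$.

With $R:=\max_{M\in K}|M|$ we have $|\nabla u|\le R(1+f_u)$, and so

$$d_C(u)\le\|\nabla u\|_p\le R\big(|\Omega|^{1/p}+h(u)\big).$$

Hence (MR$_\theta$) needs to be checked only when $0<h(u)\le1$, and (MR$_1$) is equivalent to (MRB). As $h$ and $d_C$ are continuous, it suffices to consider $u\in C^\infty(\overline\Omega;\mathbb R^m)$.

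We call $\lambda\ge0$ a *$\delta$-multiplier* for $g$ if $\inf_X(g+\lambda h)\ge\inf_Cg-\delta$. When (P) has a solution, the $0$-multipliers are the Lagrange multipliers of [14]. The first result is a form of the standard exact penalty principle.

**Proposition 2.1.** *For $\theta\in\,]0,1]$ the following statements are equivalent:*

(a) *condition* (MR$_\theta$) *holds;*

(b) *there is $c'>0$ such that $c'\delta^{1-1/\theta}$ is a $\delta$-multiplier for every $\delta\in\,]0,1]$ and every convex $1$-Lipschitz function $g$;*

(c) *statement* (b) *holds with $g$ restricted to the unit ball of $X^*$.*

**Proof.** We compare each statement with

$$\exists\, c'>0,\ \forall\delta\in\,]0,1],\ \forall u\in X\ :\ d_C(u)\le\delta+c'\delta^{1-1/\theta}h(u). \tag{1}$$

For $t\ge0$ we have $ct^\theta\le\max\{\delta,\,c^{1/\theta}\delta^{1-1/\theta}t\}$, so (a) implies (1). The choice $\delta:=\min\{1,h(u)^\theta\}$ for $u\notin C$ gives the converse. A $1$-Lipschitz function satisfies $g(u)\ge\inf_Cg-d_C(u)$, so (1) implies (b). Clearly (b) implies (c). Finally, (c) implies (1) because $d_C(u)=\sup\{\inf_Cg-g(u)\mid g\in X^*,\ \|g\|\le1\}$. □

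The next result is a version of Müller's truncation [12]. We keep his idea of averaging with a slowly varying radius, and carry it out in a single step.

**Proposition 2.2.** *There is $c>0$ such that for all $u\in C^1(\overline\Omega;\mathbb R^m)$ and $\gamma\in\,]0,1]$ some Lipschitz map $v:\Omega\to\mathbb R^m$ satisfies*

$$j(\nabla v)\le1+c\gamma\ \text{ a.e.},\qquad |\{u\ne v\}|\le c\,\gamma^{-n-p}h(u)^p.$$

**Proof.** If $h(u)^p\ge2^{-n}\gamma^p|\Omega|$, take $v:=0$. Assume the contrary. For $y\in\Omega$ and $t\in\,]0,1]$ put $\Omega_{y,t}:=(1-t)y+t\Omega\subset\Omega$. Call the pair $(y,t)$ *bad* if

$$\int_{\Omega_{y,t}}f_u^p>\gamma^pt^n|\Omega|.$$

Every bad pair has $t<1/2$. The function

$$\rho(x):=\sup\{(t-\gamma|x-y|)_+\mid (y,t)\text{ bad}\}\qquad(\sup\emptyset:=0)$$

is $\gamma$-Lipschitz with values in $[0,1/2]$. Set $T_zx:=(1-\rho(x))x+\rho(x)z$ for $x,z\in\Omega$. No pair $(x,t)$ with $t>\rho(x)$ is bad. Letting $t\downarrow\rho(x)$ and using Hölder's inequality, we get

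$$\frac1{|\Omega|}\int_\Omega f_u(T_zx)\,dz\le\gamma\qquad\forall x\in\Omega. \tag{2}$$

The map $v(x):=|\Omega|^{-1}\int_\Omega u(T_zx)\,dz$ is Lipschitz, and almost everywhere

$$\nabla v(x)=\frac1{|\Omega|}\int_\Omega\nabla u(T_zx)\big[(1-\rho(x))I+(z-x)\otimes\nabla\rho(x)\big]\,dz.$$

Since $j$ is sublinear and comparable to $|\cdot|$, relation (2) gives $j(\nabla v)\le1+c\gamma$.

We have $v=u$ where $\rho=0$. The set $\{\rho>0\}$ is covered by the balls $B(y,\Lambda t/\gamma)$ with $(y,t)$ bad, where $\Lambda:=1+\operatorname{diam}\Omega$. Each of them contains the corresponding set $\Omega_{y,t}$. Vitali's covering lemma provides a disjoint subfamily, with parameters $(y_i,t_i)$, such that

$$|\{\rho>0\}|\lesssim\gamma^{-n}\sum\nolimits_it_i^n\lesssim\gamma^{-n-p}\int_\Omega f_u^p.\qquad\square$$

**Theorem 2.3.** *For all $m$ and $K$, condition* (MR$_\theta$) *holds with $\theta=p/(2p+n)$.*

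**Proof.** Let $u$ be smooth with $0<h(u)\le1$, and take $v$ from Proposition 2.2. As in Robinson [13], we restore admissibility by contraction: $v/(1+c\gamma)\in C$. Now $\nabla u=\nabla v$ a.e. on $\{u=v\}$, and $|\nabla u-\nabla v|\lesssim1+f_u$ elsewhere. Hence

$$d_C(u)\lesssim\gamma+h(u)+|\{u\ne v\}|^{1/p}\lesssim\gamma+\gamma^{-1-n/p}h(u). \tag{3}$$

Choose $\gamma:=h(u)^{p/(2p+n)}$. □

For $m=1$ we replace averaging by projection in $L^2(\Omega)$. The projection is approached through proximal equations with a growing parameter, as in [14, Prop. 2.9]. The compatibility of gradient constraints with elliptic operators on convex domains goes back to Brezis and Stampacchia [4], and the integration by parts below is that of Grisvard [7, Section 3.1].

We use the following standard regularity result for the conormal problem (see [10, Ch. 10] and [11]). Suppose that $\partial\Omega$, $u:\overline\Omega\to\mathbb R$ and $\Phi:\mathbb R^n\to\mathbb R$ are of class $C^\infty$, and that $D^2\Phi$ is bounded and uniformly positive definite. Then the minimizer of $\frac12\|w-u\|_2^2+\int_\Omega\Phi(\nabla w)$ over $w\in H^1(\Omega)$ belongs to $C^\infty(\overline\Omega)$.

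**Lemma 2.4.** *Assume that $\partial\Omega$ is of class $C^\infty$. Let $J\in C^\infty(\mathbb R^n)$ be nonnegative, with bounded and uniformly positive definite Hessian, and let $t>J(0)$. Denote by $\mathcal P$ the projection in $L^2(\Omega)$ onto*

$$C':=\{w\in H^1(\Omega)\mid J(\nabla w)\le t\text{ a.e.}\}.$$

*If $u\in C^\infty(\overline\Omega)$, $v:=\mathcal Pu$ and $E:=\{u\ne v\}$, then*

$$t\,|E|\le\int_EJ\Big(\frac{\nabla u+\nabla v}2\Big). \tag{4}$$

**Proof.** We first show that

$$\int_\Omega J(\nabla\mathcal Pw)\le\int_\Omega J(\nabla w)\qquad\forall w\in H^1(\Omega). \tag{5}$$

By density and lower semicontinuity we may assume $w\in C^\infty(\overline\Omega)$. Let $\vartheta_k$ be a mollification of $s\mapsto k(s-t)_+$ with $\vartheta_k(t)\le1/k$, and put $\Phi_k:=J/k+\vartheta_k\circ J$. The minimizer $w_k$ of $\frac12\|\cdot-w\|_2^2+\int_\Omega\Phi_k(\nabla\,\cdot)$ is smooth on $\overline\Omega$.

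Set $Y:=\nabla J(\nabla w_k)$ and $Z:=\nabla\Phi_k(\nabla w_k)$. Then $Z=\mu Y$ for a positive function $\mu$. Moreover, $w_k-w=\operatorname{div}Z$ in $\Omega$, and $\langle Z,\nu\rangle=\langle Y,\nu\rangle=0$ on $\partial\Omega$, where $\nu$ is the outer normal. Therefore

$$\int_\Omega\langle Y,\nabla w-\nabla w_k\rangle=\int_\Omega\operatorname{div}Y\operatorname{div}Z=\int_\Omega\operatorname{tr}(\nabla Y\,\nabla Z)+\int_{\partial\Omega}\mu\,\langle\partial_Y\nu,Y\rangle.$$

The last equality is the divergence theorem for $Z\operatorname{div}Y-\partial_ZY$, combined with $\partial_Z\langle Y,\nu\rangle=0$ on $\partial\Omega$. The boundary term is nonnegative because $\Omega$ is convex. The trace is nonnegative because $\nabla Y\,\nabla Z$ is the product of the positive semidefinite matrices $D^2J$ and $D^2w_k\,D^2\Phi_k\,D^2w_k$. By convexity of $J$ it follows that $\int J(\nabla w_k)\le\int J(\nabla w)$.

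For every $w'\in C'$, minimality gives

$$\tfrac12\|w_k-w\|_2^2+k\int_\Omega(J(\nabla w_k)-t)_+\le\tfrac12\|w'-w\|_2^2+\frac{(t+1)|\Omega|}k.$$

Thus $(w_k)$ is bounded in $H^1(\Omega)$ and converges weakly to $\mathcal Pw$. This proves (5).

Next we show that $J(\nabla v)=t$ a.e. on $E$. The function $v$ is Lipschitz. Suppose that it is differentiable at $x_0\in E$ with $J(\nabla v(x_0))<t$, and that $u(x_0)>v(x_0)$. Let $H$ be the support function of $[J\le t]$. On a small closed ball centred at $x_0$ we have $u>v$ and, for some $c>0$,

$$v(x)-v(x_0)+H(x_0-x)\ge c|x-x_0|.$$

On this ball replace $v$ by $\max\{v,\ v(x_0)+\delta-H(x_0-\cdot)\}$. For small $\delta>0$ nothing changes near the boundary of the ball, so the new function belongs to $C'$. On the ball it lies between $v$ and $u$, and it exceeds $v$ near $x_0$. It is therefore strictly closer to $u$, a contradiction. If $u(x_0)<v(x_0)$, use $\min\{v,\ v(x_0)-\delta+H(\cdot-x_0)\}$ instead.

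Finally, apply (5) to $w:=(u+v)/2$, whose projection is $v$. Since $\nabla w=\nabla v$ a.e. outside $E$, we obtain (4). □

For $1\le r<\infty$ we say that $K$ is *$r$-convex*, or uniformly convex of power type $r$, if

$$\exists\,\kappa>0,\ \forall a,b\in K\ :\ j\Big(\frac{a+b}2\Big)\le1-\kappa|a-b|^r.$$

**Theorem 2.5.** *Let $m=1$.*

(i) *Condition* (MR$_{1/2}$) *holds for every $K$.*

(ii) *If $K$ is $r$-convex and $p\le r$, then* (MR$_\theta$) *holds with $\theta=r/(2r-1)$.*

**Proof.** Let $u\in C^\infty(\overline\Omega)$, $\varepsilon:=h(u)$ and $\gamma\in\,]0,1]$. We prove that

$$d_C(u)\lesssim\gamma+\varepsilon\gamma^{1/r-1}, \tag{6}$$

where $1/r:=0$ in case (i). For $0<\varepsilon\le1$, the choice $\gamma:=\varepsilon^{1/(2-1/r)}$ then gives the conclusion.

The constant in (6) will depend on $\Omega$ only through an upper bound for $|\Omega|$. We may therefore assume that $\partial\Omega$ is smooth. Indeed, one exhausts $\Omega$ by smooth convex domains and passes to the limit in the admissible approximants, using the Arzelà–Ascoli theorem and weak lower semicontinuity.

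Put $J:=j*\varrho_\delta+\delta|\cdot|^2$, so that $J\ge j$. Take $\delta>0$ so small that $J\le j+\gamma/4$ on a ball containing $2K$ and $\nabla u(\overline\Omega)$. Let $v$ and $E$ be given by Lemma 2.4 with $t:=1+\gamma$. The fields

$$a:=\frac{\nabla u}{1+f_u},\qquad b:=\frac{\nabla v}{1+\gamma}$$

take values in $K$, and

$$J\Big(\frac{\nabla u+\nabla v}2\Big)\le j\Big(\frac{a+b}2\Big)+\frac{f_u}2+\frac{3\gamma}4.$$

Hence (4) yields

$$\frac\gamma4|E|+\int_E\Big(1-j\Big(\frac{a+b}2\Big)\Big)\le\frac12\int_Ef_u\le\frac\varepsilon2|E|^{1-1/p}. \tag{7}$$

In particular, $|E|^{1/p}\le2\varepsilon/\gamma$.

The function $v/(1+\gamma)$ is admissible. We have $\nabla u-b=\gamma b$ a.e. outside $E$, and $\nabla u-b=f_ua+(a-b)$ on $E$. Therefore

$$d_C(u)\le R\gamma|\Omega|^{1/p}+R\varepsilon+\|a-b\|_{L^p(E)}.$$

In case (i) the last term is at most $2R|E|^{1/p}\le4R\varepsilon/\gamma$. In case (ii), Hölder's inequality and (7) give

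$$\|a-b\|_{L^p(E)}\lesssim|E|^{1/p-1/r}\big(\varepsilon|E|^{1-1/p}\big)^{1/r}=\varepsilon^{1/r}\big(|E|^{1/p}\big)^{1-1/r}\lesssim\varepsilon\gamma^{1/r-1}.$$

This proves (6). □

## 3. Necessary conditions on the exponent

We now show that the exponents of Section 2 cannot be improved. After a translation we assume that $B(0,3r_0)\subset\Omega$ for some $r_0\in\,]0,1]$.

### 3.1. Necessity of the dimensional loss for systems

The example below has two groups of components. The first group supplies slack to the second. Its gradient is restricted to a narrow cone, which prevents the slack from concentrating near a point.

The second group consists of plane waves, tied together by a convex relaxation of the identity $e^{\mathrm ia}e^{\mathrm ib}=e^{\mathrm i(a+b)}$. Changing one wave at a point changes it along a hyperplane, and this forces a change in two other waves on a set of full dimension. The idea that such an identity determines each value from many others is familiar from the self-correction of homomorphisms by Blum, Luby and Rubinfeld [2].

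**Theorem 3.1.** *Let $p/(2p+n)<\theta\le1$. There exist $m$ and a compact convex set $K\subset\mathbb R^{m\times n}$ with $0\in\operatorname{int}K$ for which* (MR$_\theta$) *fails.*

**Proof.** Fix an integer $N>5n$. We construct $m$, $K$ and, for all small $\eta>0$, a smooth map $u$ such that

$$h(u)\lesssim\eta^{2N+(N-3)n/p},\qquad d_C(u)\ge\eta^{N+2}. \tag{8}$$

Then (MR$_\theta$) implies

$$\theta\le\frac{N+2}{2N+(N-3)n/p}.$$

The right-hand side tends to $p/(2p+n)$ as $N\to\infty$, so the theorem follows. Below, constants may depend on $N$ but not on $\eta$.

*Step 1: the set $K$.* Put

$$P:=2N+4,\qquad m:=n+6nP,\qquad \tau:=\frac1{2N(p+1)}.$$

The indices range over $q\in\{1,\dots,n\}$, $k\in\{1,\dots,P\}$ and $\sigma\in\{0,+,-\}$. For each $q$ fix $q'\ne q$ in $\{1,\dots,n\}$, and set

$$d_{q0}:=e_q,\qquad d_{q\pm}:=\tfrac12(e_q\pm e_{q'}),$$

where $e_1,\dots,e_n$ is the canonical basis. Thus $d_{q0}=d_{q+}+d_{q-}$.

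A map into $\mathbb R^m$ is written $u=(u^*,(u_{qk\sigma}))$, where $u^*$ takes values in $\mathbb R^n$ and each $u_{qk\sigma}$ in $\mathbb C=\mathbb R^2$. Accordingly, an $m\times n$ matrix is a pair $(A,B)$ with $A\in\mathbb R^{n\times n}$ and $B=(B_{qk\sigma})$, $B_{qk\sigma}\in\mathbb C^n$.

Let $F$ be the subspace of those $B$ for which $B_{qk\sigma}=z_{qk\sigma}d_{q\sigma}$ with $z_{qk\sigma}\in\mathbb C$. Let $W\subset F$ be defined by

$$\sum\nolimits_{q,k}(\operatorname{Re}z_{qk0}-1)\le0 \tag{9}$$

together with the inequalities

$$3\big(\operatorname{Re}(z_{qk+}\bar a)-1\big)+3\big(\operatorname{Re}(z_{qk-}\bar b)-1\big)\le\operatorname{Re}(z_{qk0}\bar a\bar b)-1 \tag{10}$$

for all $q,k$ and all $a,b\in\mathbb C$ with $|a|=|b|=1$. The set $W$ is closed and convex, and it contains $0$.

Put $D(A):=1-\frac1n\operatorname{tr}A$. We define $K$ by $|(A,B)|\le m$ and the two conditions

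$$\langle(I-A)e,e\rangle\ge(1-\tau)D(A)\quad\text{for all unit vectors }e\in\mathbb R^n, \tag{11}$$

$$\operatorname{dist}(B,F)+\operatorname{dist}(B,W)^N\le D(A). \tag{12}$$

The maximum $\Psi$ of the residuals of these inequalities is a finite convex function with $K=[\Psi\le0]$ and $\Psi(0)=-\tau$. Hence $K$ is a compact convex neighbourhood of $0$. By convexity,

$$(j-1)_+\le\Psi_+/\tau. \tag{13}$$

*Step 2: the map $u$.* Set

$$\gamma:=\eta^{N+2},\qquad\ell:=\eta^{Np/n},\qquad s:=\ell\eta^{N-3},\qquad L:=s/\gamma=\ell\eta^{-5}.$$

Since $N>5n$, we have $L\to0$ as $\eta\to0$.

Choose $\omega_1,\dots,\omega_P$ independently and uniformly in $[1/s,2/s]$. If $\xi\in\mathbb R$ and $|\xi|\ge s$, then $\omega_k\xi$ is uniformly distributed on an interval of length at least $1$. The probability that $1-\cos\omega_k\xi\le6nP\eta$ is then $O(\sqrt\eta)$. By Fubini's theorem we can fix the frequencies so that

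$$S:=\{\xi\in[-L,L]\mid 1-\cos\omega_k\xi\le6nP\eta\ \ \forall k\}$$

satisfies $|S|\lesssim s+L\eta^{P/2}=2s$.

Take $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. With $\alpha_0:=1+6\eta$ and $\alpha_\pm:=1+\eta$, define

$$u^*(x):=(1-c_0\gamma)x,\qquad u_{qk\sigma}(x):=\chi(x/L)\,\frac{\alpha_\sigma}{\mathrm i\omega_k}\,e^{\mathrm i\omega_k\langle d_{q\sigma},x\rangle}.$$

The constant $c_0>0$ is chosen below. Write $\nabla u=(A_u,B_u)$. Then $D(A_u)=c_0\gamma$, condition (11) holds, and $|\nabla u|\le m$ for small $\eta$. Moreover,

$$B_u(x)=\chi(x/L)Z(x)+O(\gamma),$$

where $Z(x)\in F$ has the coordinates $z_{qk\sigma}=\alpha_\sigma e^{\mathrm i\omega_k\langle d_{q\sigma},x\rangle}$.

We check that $Z(x)$ satisfies (10). Put $a_\pm:=e^{\mathrm i\omega_k\langle d_{q\pm},x\rangle}$ and

$$\delta_+:=\tfrac12|a_+-a|^2,\qquad\delta_-:=\tfrac12|a_--b|^2,\qquad\delta_0:=\tfrac12|a_+a_--ab|^2.$$

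Inequality (10) becomes

$$6\eta-3(1+\eta)(\delta_++\delta_-)\le6\eta-(1+6\eta)\delta_0.$$

It holds for $0\le\eta\le1/12$, because $\delta_0\le2(\delta_++\delta_-)$.

If $|x|\le L$ and $Z(x)$ violates (9), then $\sum_{q,k}(1-\cos\omega_kx_q)\le6nP\eta$, and so $x\in S^n$. Since $W$ is convex and contains $0$, it follows that $\chi(x/L)Z(x)\in W$ for all $x\notin S^n$. We fix $c_0$, independently of $\eta$, so large that (12) holds for $\nabla u$ outside $S^n$.

Replacing every $\alpha_\sigma$ by $1$ turns $Z(x)$ into a point of $W$. Thus $\operatorname{dist}(B_u,W)\lesssim\eta$ everywhere. By (13), $f_u\lesssim\eta^N$ on $S^n$, and $f_u=0$ elsewhere. Consequently $h(u)\lesssim\eta^Ns^{n/p}$, which is the first estimate in (8).

*Step 3: the slack cannot concentrate.* To prove the second estimate, assume that some $v\in C$ satisfies

$$\|\nabla u-\nabla v\|_p\le\gamma. \tag{14}$$

Write $\nabla v=(A_v,B_v)$, and put $V(x):=x-v^*(x)$ and $D_v:=D(A_v)=\frac1n\operatorname{div}V$. By (12), $D_v\ge0$. By (14), $\int_\Omega D_v\lesssim\gamma$.

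We derive a decay estimate of Morrey type. Fix $y\in B(0,r_0)$ and let $G(t):=\int_{B(y,t)}D_v$ for $0<t\le r_0$. The divergence theorem gives

$$n\,t^{1-n}G(t)=\int_{|e|=1}\langle V(y+te),e\rangle\,de.$$

As $V$ is Lipschitz, we may differentiate at almost every $t$. By (11), the derivative of the right-hand side is at least $(1-\tau)t^{1-n}G'(t)$. Therefore

$$(n-1+\tau)\,t\,G'(t)\ge n(n-1)\,G(t).$$

Since $n(n-1)/(n-1+\tau)\ge n-2\tau$, integration gives $t^{-n}G(t)\lesssim\gamma t^{-2\tau}$.

From now on let $t:=s\eta^2=\ell\eta^{N-1}$. The choice of $\tau$ ensures that $t^{-2\tau}\le\eta^{-1}$. Hence

$$t^{-n}\int_{B(y,t)}D_v\lesssim\eta^{N+1}\qquad\forall y\in B(0,r_0). \tag{15}$$

*Step 4: propagation.* Let $\widetilde B:=B_v*\varrho_t$ on $B(0,r_0)$. Jensen's inequality, (12) and (15) give $\operatorname{dist}(\widetilde B,W)\lesssim\eta^{1+1/N}$. Let $\widetilde z_{qk\sigma}$ be the coordinates of the orthogonal projection of $\widetilde B$ onto $F$. They satisfy (9) and (10) up to an error $o(\eta)$, uniformly in $x$, $a$ and $b$.

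If $e$ is a unit vector orthogonal to $d_{q\sigma}$, then $|\partial_ev_{qk\sigma}|\le\operatorname{dist}(B_v,F)\le D_v$. By (15),

$$|\partial_e\widetilde B_{qk\sigma}|=|(\partial_ev_{qk\sigma})*\nabla\varrho_t|\lesssim\eta^{N+1}/t=\eta^2/\ell.$$

It follows that the function

$$\beta_{qk\sigma}(x):=\operatorname{Re}\big(\widetilde z_{qk\sigma}(x)\,e^{-\mathrm i\omega_k\langle d_{q\sigma},x\rangle}\big)-1$$

varies by $O(\eta^2)$ along every segment in $B(0,3\ell)$ orthogonal to $d_{q\sigma}$.

By (9) at the origin, there are $q$ and $k$ with $\beta_{qk0}(0)\le o(\eta)$. Hence $\beta_{qk0}\le o(\eta)$ on the disc

$$\Pi:=\{y\in\mathbb R^n\mid y_q=0,\ |y|\le\ell\}.$$

At $y\in\Pi$ apply (10) with $a:=e^{\mathrm i\omega_k\langle d_{q+},y\rangle}$ and $b:=e^{\mathrm i\omega_k\langle d_{q-},y\rangle}$. This gives $\beta_{qk+}(y)+\beta_{qk-}(y)\le o(\eta)$. The vectors $\nu_\pm:=e_q\mp e_{q'}$ are orthogonal to $d_{q\pm}$, and so

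$$\beta_{qk+}(y+\xi\nu_+)+\beta_{qk-}(y+\xi\nu_-)\le o(\eta)\qquad\forall(y,\xi)\in\Pi\times[0,\ell]. \tag{16}$$

On the other hand, $B_u=Z$ on $B(0,L/2)$. Thus $B_u*\varrho_t=Z+O(t/s)=Z+O(\eta^2)$ on $B(0,3\ell)$. If the left-hand side of (16) is computed from $u$ instead of $v$, its value is therefore $2\eta+O(\eta^2)$. For small $\eta$ we conclude that

$$\sum\nolimits_\pm\big|(B_u-B_v)*\varrho_t\big|(y+\xi\nu_\pm)\gtrsim\eta\qquad\text{on }\Pi\times[0,\ell].$$

Both maps $(y,\xi)\mapsto y+\xi\nu_\pm$ preserve volume. Taking $L^p$ norms, we get

$$\|\nabla u-\nabla v\|_p\gtrsim\eta\,\ell^{n/p}=\eta^{N+1}.$$

This contradicts (14) for small $\eta$, and (8) is proved. □

For $p=1$, Proposition 2.2 modifies $u$ on a set of measure $O(\gamma^{-n-1}\int f_u)$. The preceding example shows that no other construction improves this exponent for all $m$ and $K$.

**Corollary 3.2.** *Let $0\le\alpha<n+1$. There exist $m$ and $K$ for which no constant $c$ has the following property: for every smooth Lipschitz map $u:\mathbb R^n\to\mathbb R^m$ and every $\gamma\in\,]0,1]$, some Lipschitz map $v:\Omega\to\mathbb R^m$ satisfies*

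$$\nabla v\in(1+\gamma)K\ \text{ a.e.},\qquad|\{x\in\Omega\mid u(x)\ne v(x)\}|\le c\,\gamma^{-\alpha}\int_{\mathbb R^n}\operatorname{dist}(\nabla u,K).$$

**Proof.** Let $p:=1$ and $\theta:=1/(1+\alpha)>1/(n+2)$. Take $K$ and the maps $u$ from the preceding proof, with $N$ so large that $d_C(u)/h(u)^\theta\to\infty$ as $\eta\to0$. These maps are defined on $\mathbb R^n$, and $\nabla u\in K$ outside $\Omega$. The integral above is thus at most $Rh(u)$. If $c$ existed, the first inequality in (3) would give

$$d_C(u)\lesssim\gamma+\gamma^{-\alpha}h(u).$$

The choice $\gamma:=h(u)^\theta$ leads to a contradiction. □

### 3.2. Necessity of uniform convexity for scalar states

In this subsection $m=1$. Both hypotheses of Theorem 2.5(ii) will be recovered by testing (MR$_\theta$) on fine oscillations confined to a thin slab.

**Lemma 3.3.** *Assume* (MR$_\theta$). *Let $\xi\in\partial K$ and $e\in\mathbb R^n$ satisfy $\langle\xi,e\rangle=\max_K\langle\cdot,e\rangle=1$. Let $\zeta\in\mathbb R^n$, $s,w\in\,]0,1]$ and $\delta\ge0$ be such that*

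$$\langle\zeta,e\rangle>0,\qquad j(\xi+s\zeta)\le1+\delta,\qquad j(\xi-\zeta)\le1+\delta.$$

*Then, with a constant independent of $\xi,e,\zeta,s,w,\delta$,*

$$\min\big\{s\langle\zeta,e\rangle,\ |\zeta|(sw)^{1/p}\big\}\lesssim(\delta w^{1/p})^\theta+\delta w^{1/p}. \tag{17}$$

**Proof.** Note that $|e|\lesssim1$. Fix $\chi_0\in C_c^\infty(\Omega)$ and $\chi_1\in C_c^\infty(]-1,1[)$, with values in $[0,1]$ and equal to $1$ near $0$. As $n\ge2$, there is a unit vector $\nu\perp e$. Put $\chi(x):=\chi_0(x)\chi_1(\langle\nu,x\rangle/w)$. Then $\int\chi^2\gtrsim w$ and $|\operatorname{supp}\chi|\lesssim w$.

Let $\varphi$ be a Lipschitz function of period $1+s$ with $\varphi'=s$ on $]0,1[$ and $\varphi'=-1$ on $]1,1+s[$. The mean values of $\varphi'$, $(\varphi')^2$ and $|\varphi'|$ are $0$, $s$ and $2s/(1+s)$. Set

$$\psi_k(x):=k^{-1}\varphi(k\langle\zeta,x\rangle),\qquad\phi_k(x):=\varphi'(k\langle\zeta,x\rangle),\qquad u_k:=\langle\xi,\cdot\rangle+\chi\psi_k.$$

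We let $k\to\infty$ with the other parameters fixed. Since $\nabla u_k=\xi+\chi\phi_k\zeta+O(1/k)$,

$$\limsup h(u_k)\lesssim\delta w^{1/p}. \tag{18}$$

Let $v\in C$ and $z:=u_k-v$. From $\partial_ev\le1$ we get $\partial_ez\ge\partial_e(\chi\psi_k)$. Multiplying by $\chi(1+\phi_k)\ge0$ and integrating, we obtain

$$\int\chi\,\partial_ez+\int\chi\phi_k\,\partial_ez\ge s\langle\zeta,e\rangle\int\chi^2-o(1), \tag{19}$$

where $o(1)$ does not depend on $v$.

The first integral equals $-\int z\,\partial_e\chi_0\,\chi_1(\langle\nu,x\rangle/w)\,dx$. On each hyperplane orthogonal to $\nu$, the integral of $|z\,\partial_e\chi_0|$ is at most $\|\nabla(z\,\partial_e\chi_0)\|_1\lesssim\|z\|$. So the first integral is $\lesssim w\|z\|$.

For the second one write $e=\langle\zeta,e\rangle|\zeta|^{-2}\zeta+e'$ with $e'\perp\zeta$. Since $\partial_\zeta\psi_k=|\zeta|^2\phi_k$ and $\partial_{e'}\psi_k=0$, integration by parts gives

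$$|\zeta|^2\int\chi\phi_k\,\partial_{e'}z=-\int\psi_k\big(\partial_\zeta\chi\,\partial_{e'}z-\partial_{e'}\chi\,\partial_\zeta z\big)=O(\|z\|/k).$$

The remaining part is at most $\langle\zeta,e\rangle|\zeta|^{-1}\|\chi\phi_k\|_{p'}\|z\|$, where $p'$ is the conjugate exponent. As $|\phi_k|\le1$, we have $\limsup\|\chi\phi_k\|_{p'}\lesssim(sw)^{1-1/p}$.

Insert these bounds in (19) and take the infimum over $v\in C$. We find

$$sw\langle\zeta,e\rangle\lesssim\Big(w+\frac{\langle\zeta,e\rangle}{|\zeta|}(sw)^{1-1/p}\Big)\liminf d_C(u_k).$$

Hence the left-hand side of (17) is $\lesssim\liminf d_C(u_k)$. Now use (MR$_\theta$) and (18). □

**Theorem 3.4.** *Let $m=1$, $\theta\in\,]1/2,1]$ and $r:=\theta/(2\theta-1)$. Then* (MR$_\theta$) *holds if and only if $p\le r$ and $K$ is $r$-convex.*

**Proof.** Sufficiency is Theorem 2.5(ii). Assume (MR$_\theta$), and note that $1/r=2-1/\theta$.

Apply Lemma 3.3 with any $\xi\in\partial K$ and with $\zeta:=\xi$, $\delta:=s$, $w:=s^{p-1}$. We get $s\lesssim s^{(2-1/p)\theta}$ for all $s\in\,]0,1]$. Hence $(2-1/p)\theta\le1$, that is, $p\le r$.

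Now let $a,b\in K$ and $\gamma\in\,]0,1/2]$ satisfy $j(\frac{a+b}2)\ge1-\gamma$. We claim that

$$|a-b|\lesssim\gamma^{1/r}. \tag{20}$$

Put $\xi:=(a+b)/j(a+b)$, choose $e$ as in Lemma 3.3, and set $\zeta:=\frac12(a-b)+2\gamma\xi$. Both $\langle a,e\rangle$ and $\langle b,e\rangle$ lie in $[1-2\gamma,1]$, so $\langle\zeta,e\rangle\ge\gamma$. The points $\xi+\zeta$ and $\xi-\zeta$ are within $O(\gamma)$ of $a$ and $b$, respectively. Thus the lemma applies with $s:=1$ and $\delta\lesssim\gamma$.

If $|\zeta|\le\gamma$, then (20) is clear. Otherwise take $w:=(\gamma/|\zeta|)^p$. Then (17) gives $\gamma\lesssim(\gamma^2/|\zeta|)^\theta$, whence $|\zeta|\lesssim\gamma^{1/r}$, and (20) follows again.

When $j(\frac{a+b}2)>1/2$, we let $\gamma\downarrow1-j(\frac{a+b}2)$ in (20) and obtain $|a-b|^r\lesssim1-j(\frac{a+b}2)$. For the other pairs this inequality holds because $K$ is bounded. So $K$ is $r$-convex. □

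**Corollary 3.5.** *Let $m=1$. For every $K$, condition* (MR$_\theta$) *fails when $\theta>\min\{2/3,\ p/(2p-1)\}$, and the Euclidean ball attains this bound. If $\partial K$ contains a nontrivial segment, the best exponent is $1/2$.*

**Proof.** By Alexandrov's theorem and homogeneity, $j$ has a second order expansion at some $\xi\in\partial K$. For a unit vector $\zeta\perp\nabla j(\xi)$ and small $t>0$ we have $j(\xi\pm t\zeta)\le1+ct^2$. The points $(\xi\pm t\zeta)/(1+ct^2)$ of $K$ show that $K$ is not $r$-convex for any $r<2$. The Euclidean ball is $r$-convex for every $r\ge2$. A set whose boundary contains a segment is not $r$-convex for any $r$. It remains to apply Theorems 2.5 and 3.4. □

The table collects the conclusions. By Proposition 2.1, its last column gives the smallest power of $1/\delta$ which, up to a constant factor, provides $\delta$-multipliers for all convex $1$-Lipschitz objectives.

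| Data | Best exponent in (MR$_\theta$) | Size of $\delta$-multipliers |
|---|---|---|
| $m=1$, $K$ the Euclidean ball | $\min\{2/3,\ p/(2p-1)\}$ | $\delta^{-\max\{1/2,\,1-1/p\}}$ |
| $m=1$, $K$ not strictly convex | $1/2$ | $\delta^{-1}$ |
| worst case over all $m$ and $K$ | $p/(2p+n)$ | $\delta^{-1-n/p}$ |
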